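# On the Limits of CNF Conversion for Resolution-Based SAT and SMT Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

An enumerator that works on a CNF encoding must list partial assignments covering all models, and it must prove that no model is missing. Masina, Spallitta and Sebastiani showed that converting to NNF and then applying the Plaisted–Greenbaum transformation keeps every satisfying partial assignment, which the Tseitin transformation does not. The Tseitin transformation, however, keeps definitions that can shorten the proof. We ask whether a single conversion can be as good as both.

We consider enumerators that reason by resolution and check partial assignments against the clauses of the encoding, and we compare their shortest runs. We construct formulas of size polynomial in $n$ on which every encoding, of any size, needs $2^{n^{1/3-o(1)}}$ steps after suitable clauses are added, although one of the two standard encodings needs polynomially many. The same gap holds in AllSMT over linear real arithmetic, for every conversion that sees only the Boolean abstraction. For non-disjoint projected AllSAT, no polynomial-time conversion stays within a quasi-polynomial of the better standard encoding, unless the polynomial hierarchy collapses. For plain AllSAT, in contrast, we give a conversion that takes a budget $N$ in unary and has cost polynomial in $N$ and the formula size whenever either standard encoding has cost at most $N$.

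## 1 Introduction

To enumerate the models of a non-CNF formula, one usually converts it into CNF with fresh label atoms and projects the labels away. The conversion decides which partial assignments the solver may output. Masina, Spallitta and Sebastiani [16] observed that the Tseitin encoding [23] forces these assignments to be long. They proved that the problem disappears if the formula is put into negation normal form (NNF) before the Plaisted–Greenbaum encoding [18] is applied. We call this combination $\mathsf{NPG}$.

The conversion also decides which proofs the solver has at its disposal. A Tseitin label is equivalent to its sub-formula, so it can serve as an extension variable. $\mathsf{NPG}$ obtains its short assignments by dropping one direction of this equivalence. Could a better conversion offer both the short assignments of $\mathsf{NPG}$ and the short proofs of Tseitin?

**Contributions.** We measure a run by the number of assignments it lists plus the size of the resolution proof that the list is complete. The answer is negative in three settings.

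- *Incremental enumeration* (Theorem 1). For every encoding of an explicit formula $\varphi_n$, some added clauses raise the cost to $2^{n^{1/3-o(1)}}$, while Tseitin or $\mathsf{NPG}$ has polynomial cost. The only assumption on the encoding is that it is correct.
- *AllSMT* (Theorem 2). The same gap occurs over linear real arithmetic (LRA) without added clauses, for every conversion that does not inspect the theory atoms. The solver may use arbitrary theory lemmas, even on new atoms.
- *Projected AllSAT* (Theorem 3). Here the conversion sees the entire problem. If it runs in polynomial time and its non-disjoint cost is always quasi-polynomial in the formula size and the better standard cost, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

The first two results are unconditional and cover both disjoint and non-disjoint enumeration. Their proof also shows that *every* conversion with the guarantee of [16] is sometimes exponentially worse than Tseitin once clauses are added (Corollary 1).

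For plain AllSAT, with no theory, projection or added clauses, the answer is positive once a budget is fixed (Theorem 4). The new encoding contains a switch that keeps all short assignments if the models give many different values to the vector of Tseitin labels. Otherwise, a short proof turns the Tseitin definitions on.

**Previous works.** The analysis in [16] concerns the number of assignments and does not treat the length of proofs. Our lower bounds use monotone interpolation [13, 19] and the lower bound for matching of Cavalar et al. [2]. The new step is to show that an arbitrary encoding which needs few assignments on some instances must admit monotone interpolation on others.

**Organization.** §2 fixes the model. §3 proves the lower bounds, and §4 presents the conversion for plain AllSAT. §5 discusses related work and §6 concludes. Two auxiliary lemmas are proved in the appendix.

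## 2 Background

### 2.1 Formulas and CNF conversions

**Notation.** Formulas are DAGs built with $\neg$ and the binary connectives $\wedge,\vee,\to,\leftrightarrow$. A *gate* is a sub-formula whose main connective is binary. Long conjunctions and disjunctions are bracketed to the left. We assume that constants and double negations have been simplified away, and that no gate combines two literals on the same atom.

An assignment is a consistent set of literals, and two assignments are *compatible* if their union is consistent. The residual $\varphi|_\mu$ is obtained by substituting $\mu$ and propagating constants. As in [16], $\mu$ *satisfies* $\varphi$ if $\varphi|_\mu=\top$. Thus $\mu$ satisfies a clause iff it contains one of its literals. We say that $\mu$ *determines* a gate if the gate's residual is a constant.

**CNF conversions.** $\mathsf{Ts}(\varphi)$ has a label $B$ for every gate and contains the usual clauses for $B\leftrightarrow(\ell_1\circ\ell_2)$, where $\ell_1,\ell_2$ represent the arguments. It also has a unit clause asserting the root. $\mathsf{PG}(\varphi)$ keeps only the directions required by the polarities of each gate. Finally, $\mathsf{NPG}(\varphi)=\mathsf{PG}(\mathsf{NNF}(\varphi))$. Our results hold with or without the mutual-exclusion clauses added in [16].

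**Fact 1** ([16, Theorem 1]). *If $\mu$ satisfies $\varphi$, then $\mu\cup\eta$ satisfies $\mathsf{NPG}(\varphi)$ for some total assignment $\eta$ to the labels.*

One makes a label true exactly when the residual of its gate is $\top$. The counterpart for $\mathsf{Ts}$, implicit in [16], is proved in §A.1.

**Lemma 1.** *Let $\mu$ assign some atoms of $\varphi$. There is a total assignment $\eta$ to the labels such that $\mu\cup\eta$ satisfies $\mathsf{Ts}(\varphi)$ iff $\mu$ satisfies $\varphi$ and determines every gate. In that case $\eta$ follows from $\mu$ by unit propagation.*

### 2.2 Enumeration and its cost

An enumeration problem is a formula $\varphi$ with a set $R$ of relevant atoms. Unless we speak of projection, $R$ contains all atoms of $\varphi$. An *encoding* is any CNF $\psi$ whose models have the same projection on $R$ as those of $\varphi$.

A partial assignment $\mu$ on $R$ is *admissible* for $\psi$ if $\mu\cup\eta$ satisfies $\psi$ for some total assignment $\eta$ to the atoms outside $R$. This is the criterion used in [16].

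A *run* on $\psi$ is a list of admissible assignments $\mu_1,\dots,\mu_k$ together with a resolution refutation of
$$\psi\wedge\neg\mu_1\wedge\dots\wedge\neg\mu_k .$$
By soundness, the list covers every projected model. The *cost* of the run is $k$ plus the number of clauses in the refutation, and $\mathrm{cost}(\psi)$ is the least cost of a run. A run is *disjoint* if its assignments are pairwise incompatible.

In AllSMT, each $\mu_i$ must also be theory-satisfiable. The refutation may then use any valid clause over theory atoms, including atoms that do not occur in $\psi$ (cf. [20]).

A clause-learning enumerator with blocking clauses, such as that of [15], produces a run whose cost is polynomial in its running time, whatever its heuristics. The model excludes solvers that introduce Boolean extension variables. It also excludes those that shrink assignments by consulting $\varphi$ or by entailment checks. Our upper bounds assert that a short run exists, not that a given heuristic finds it.

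**Resolution.** We allow weakening and use two standard observations.

- **(R1)** Suppose that, once a clause $C$ is assumed false, a decision tree with $t$ leaves reaches a unit-propagation conflict at every leaf. Then $C$ has a derivation of size polynomial in $t$ and the number of atoms.
- **(R2)** If some initial clauses $D$ of a refutation are replaced by $D\vee C$, we obtain a derivation of $C$ that is at most a constant factor larger.

**Monotone circuits.** We use one circuit lower bound.

**Fact 2** ([2, Theorem 1]). *A monotone circuit deciding whether a bipartite graph $Y\subseteq[n]\times[n]$ has a perfect matching has size at least $2^{n^{1/3-o(1)}}$.*

## 3 The conflict between short assignments and short proofs

The source of the difficulty is visible in a small formula.

**Example 1.** Let $\varphi=z\vee(a\wedge b)$, and let $B$ label $a\wedge b$. The assignment $\{z\}$ is admissible for $\mathsf{NPG}(\varphi)$, with $B$ false. The extra Tseitin clause $\neg a\vee\neg b\vee B$ makes it inadmissible. Yet a proof needs exactly this clause to use $B$ as a name for $a\wedge b$. ⋄

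We build a formula with $n$ independent blocks of atoms. To cover certain models with few assignments, an encoding must leave the irrelevant atoms of some block unassigned. Doing so will make proofs about that block long.

### 3.1 The formulas

Let $n\ge2$ and $K=2n^2$. Indices range over $u,v\in[n]$ and $0\le t\le K$.

**Blocks.** A block consists of the Boolean atoms below. Each has an *arithmetic reading* over real variables $p_1,\dots,p_n,q_1,\dots,q_n$.

| Atom | Reading |
|---|---|
| $y_{uv}$ | $p_u\le q_v$ |
| $x_{vt}$ | $q_v\ge t$ |
| $P_{ut}$ | $p_1+\dots+p_u\ge t$ |
| $Q_{vt}$ | $q_1+\dots+q_v>t-1$ |
| $h$ | $q_1+\dots+q_n<K-n-1$ |

We let $P_{0t}$ and $Q_{0t}$ stand for $\top$ if $t=0$ and for $\bot$ otherwise. Put $F=\{x_{10},\dots,x_{n0},P_{nK},h\}$. Let $\chi$ consist of the following clauses, all valid under the reading:
$$
\begin{aligned}
&y_{uv}\wedge\neg x_{vs}\wedge P_{ut}\to P_{u-1,t-s} &&(1\le s\le t), &&(1)\\
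&x_{vs}\wedge Q_{v-1,t-s}\to Q_{vt} &&(0\le s\le t), &&(2)\\
&\neg h\vee\neg Q_{n,K-n}. && &&(3)
\end{aligned}
$$
We take $n$ disjoint blocks $X^1,\dots,X^n$, with union $X$. A superscript $j$ refers to the copy in block $j$.

**Control atoms.** The remaining atoms are $z$, $w_{uv}$ and $c_{uv}$, with $c_{0v}=\bot$. The atom $w_{uv}$ says that $u$ is matched to $v$. The atom $c_{uv}$ says that $v$ is matched to one of $1,\dots,u$. Let $G$ be the conjunction, over all $u,v,j$, of the atoms of $F^j$ and the clauses
$$
w_{u1}\vee\dots\vee w_{un},\quad \neg w_{uv}\vee c_{uv},\quad \neg w_{uv}\vee\neg c_{u-1,v},\quad \neg c_{u-1,v}\vee c_{uv},\quad \neg w_{uv}\vee y^j_{uv}.
$$

**Counters.** In each block we define formulas $T_{uvt}$. Set $T_{uv0}=\top$, also for $u=0$ or $v=0$. For $t\ge1$, set $T_{0vt}=T_{u0t}=\bot$ and
$$
T_{uvt}=T_{u,v-1,t}\vee\bigvee_{s=1}^{t}\bigl(c_{uv}\wedge x_{vs}\wedge T_{u,v-1,t-s}\bigr). \tag{4}
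$$
Informally, $T_{uvt}$ says that $\sum_{v'\le v}c_{uv'}\lfloor q_{v'}\rfloor\ge t$.

Let $H$ be the disjunction of all atoms of $X$ and all $T^j_{uvt}$ with $u,v,t\ge1$. Our formula, of size $O(n^7)$, is
$$
\varphi_n=G\wedge\bigl(z\vee(z\leftrightarrow H)\bigr).
$$

**Instances that favor $\mathsf{NPG}$.** For a perfect matching $M\subseteq[n]\times[n]$, let $\nu_M$ make $z$ true and give the atoms $w_{uv},c_{uv}$ their intended values. Put
$$
\kappa_M^j=F^j\cup\{y^j_{uv}:(u,v)\in M\},\qquad \kappa_M=\bigcup_j\kappa^j_M,\qquad \mu_M=\nu_M\cup\kappa_M .
$$
The assignment $\mu_M$ satisfies $\varphi_n$, and the models of $\varphi_n\wedge\nu_M$ are exactly its total extensions. By Fact 1, $\mu_M$ is admissible for $\mathsf{NPG}(\varphi_n)\wedge\nu_M$. Unit propagation on this CNF derives every literal of $\mu_M$. Hence it has a run of polynomial cost that lists only $\mu_M$.

**Instances that favor $\mathsf{Ts}$.** Under the reading, a perfect matching of true atoms $y_{uv}$ gives $\sum p_u\le\sum q_v$, which contradicts $F$. The counters let resolution carry out this summation. The proof is in §A.2.

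**Lemma 2.** *For every $j$, both $\mathsf{Ts}(\varphi_n)\wedge\chi^j$ and $\mathsf{PG}(\varphi_n)\wedge\chi^j$ have resolution refutations of size $n^{O(1)}$. In particular, $\varphi_n\wedge\chi^j$ is unsatisfiable.*

### 3.2 Arbitrary encodings with added clauses

We say that a CNF $\psi$ *frees block $j$ at $M$* if it is satisfied by a partial assignment whose restriction to $X^j$ is exactly $\kappa_M^j$.

**Lemma 3.** *Let $\alpha_1,\dots,\alpha_k$ satisfy $\psi$, with $k<2^n$. Suppose every total assignment on $X$ that extends $\kappa_M$ is compatible with some $\alpha_i$. Then $\psi$ frees some block at $M$.*

*Proof.* Some $\alpha_i$ is compatible with more than a $2^{-n}$ fraction of these total assignments. It is therefore compatible with $\kappa_M$ and assigns fewer than $n$ atoms of $X\setminus\kappa_M$. Some block contains none of those atoms, and $\alpha_i\cup\kappa_M$ shows that this block is freed. ∎

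Next we attach an assignment to each bipartite graph $Y$ without a perfect matching. By Hall's theorem, some set $U$ of left vertices has a neighborhood $V$ with $|V|<|U|$. Set $p_u=K/|U|$ for $u\in U$ and $q_v=K/|U|$ for $v\in V$, and set all other real variables to $0$. Then
$$\sum_u p_u=K,\qquad \sum_v q_v\le K-K/n=K-2n<K-n-1 .$$
Let $\beta_Y$ be the total assignment on $X^j$ obtained by evaluating the readings at this point. It satisfies $\chi^j$, contains $F^j$, and contains $y^j_{uv}$ for every $(u,v)\in Y$.

**Lemma 4.** *There is a function $L(n)=2^{n^{1/3-o(1)}}\le2^n$ with the following property. Suppose $\psi$ frees block $j$ at a fraction at least $1/(2n)$ of all perfect matchings. Extend each $\beta_Y$ in any way to a set $Z$ of further atoms not occurring in $\psi$. If every $\beta_Y$ satisfies the CNF $\Delta$, then every refutation of $\psi\wedge\Delta$ has size at least $L(n)$.*

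*Proof.* We adapt the interpolation argument of [13, 19] to partial assignments. Put $X'=X^j\cup Z$, and call $M$ *good* if block $j$ is freed at $M$. For each good $M$, choose $\alpha_M$ that satisfies $\psi$, has restriction $\kappa_M^j$ to $X'$, and assigns every atom outside $X'$.

Given a refutation of size $S$, we build for each of its clauses $C$ a monotone circuit $I_C$ with inputs $X'$ such that:

- **(a)** if $\alpha_M$ does not satisfy $C$, then $I_C$ accepts the input whose true atoms are $\kappa_M^j$;
- **(b)** if $\beta_Y$ does not satisfy $C$, then $I_C$ rejects $\beta_Y$.

Take $I_C=0$ for clauses of $\psi$ and $I_C=1$ for clauses of $\Delta$. A weakening keeps the circuit of its premise. Now let $C$ be the resolvent of $C_1\ni a$ and $C_2\ni\neg a$.

If $a\notin X'$, take $I_C=I_{C_1}\vee I_{C_2}$. Since $\alpha_M$ assigns $a$, failing to satisfy $C$ means failing to satisfy one premise. Since $\beta_Y$ does not assign $a$, failing to satisfy $C$ means failing to satisfy both. This gives (a) and (b).

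If $a\in X'$, take $I_C=(a\vee I_{C_1})\wedge I_{C_2}$. Suppose $\alpha_M$ does not satisfy $C$. It does not contain $\neg a$, so it does not satisfy $C_2$. Moreover, either $a\in\kappa_M^j$ or it does not satisfy $C_1$. This gives (a). Suppose $\beta_Y$ does not satisfy $C$. If it makes $a$ true, it does not satisfy $C_2$. If it makes $a$ false, it does not satisfy $C_1$. In both cases $I_C$ rejects it, which gives (b).

In the circuit of the empty clause, substitute $1$ for the atoms of $F^j$ and $0$ for all other inputs except the $y^j_{uv}$. The resulting circuit has size $O(S)$ and accepts every good $M$. By monotonicity and (b), it rejects every graph $Y$ without a perfect matching.

Take the disjunction of $2n^3$ copies of this circuit, each with its left vertices permuted independently at random. A fixed perfect matching is rejected with probability at most
$$(1-1/(2n))^{2n^3}\le e^{-n^2}<1/n!.$$
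So some choice accepts all perfect matchings, and hence all graphs containing one. It still rejects every other graph. Its size is $O(n^3S)$, and Fact 2 gives the bound. ∎

**Theorem 1.** *For every encoding $\psi$ of $\varphi_n$, there is a CNF $\gamma$ of size $n^{O(1)}$ over the atoms of $\varphi_n$ such that:*

1. *$\mathrm{cost}(\psi\wedge\gamma)\ge L(n)=2^{n^{1/3-o(1)}}$;*
2. *one of $\mathsf{Ts}(\varphi_n)\wedge\gamma$ and $\mathsf{NPG}(\varphi_n)\wedge\gamma$ has a run of cost $n^{O(1)}$ that lists at most one assignment.*

*Proof.* Item 2 holds for every $\gamma$ of the form $\nu_M$ or $\chi^j$, by §3.1. If for some $M$ all runs on $\psi\wedge\nu_M$ list at least $2^n$ assignments, take $\gamma=\nu_M$.

Otherwise, for each $M$, fewer than $2^n$ admissible assignments cover the extensions of $\mu_M$. Add to each the label values witnessing its admissibility. Lemma 3 shows that $\psi$ frees some block at every $M$. Hence one block $j$ is freed at a fraction at least $1/n$ of the matchings.

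Take $\gamma=\chi^j$. Since $\psi\wedge\chi^j$ is unsatisfiable, a run on it is just a refutation, and Lemma 4 applies. ∎

An encoding with the guarantee of Fact 1 admits every $\mu_M$, so it frees every block at every $M$. Lemmas 2 and 4 then give the following.

**Corollary 1.** *Let $\psi$ be any encoding of $\varphi_n$ for which all partial assignments satisfying $\varphi_n$ are admissible. For every $j$, refuting $\psi\wedge\chi^j$ requires size $2^{n^{1/3-o(1)}}$, whereas polynomial size suffices for $\mathsf{Ts}$ and $\mathsf{PG}$.*

### 3.3 AllSMT

In SMT the theory can supply the added clauses. A *Boolean conversion* is any map, computable or not, from Boolean formulas to encodings of them. It acts on an SMT formula by encoding the Boolean abstraction and substituting the atoms back. All conversions studied in [16] are of this kind.

**Theorem 2.** *For every Boolean conversion and every $n\ge2$, there is an LRA formula of size $n^{O(1)}$ whose encoding has AllSMT cost at least $2^{n^{1/3-o(1)}}$. On the same formula, $\mathsf{Ts}$ or $\mathsf{NPG}$ has a run of cost $n^{O(1)}$ that lists at most one assignment.*

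*Proof.* Let $\psi$ be the encoding of $\varphi_n$. We use two families of formulas with abstraction $\varphi_n$. Atoms not mentioned remain Boolean.

In $\varphi_n[M]$, the atom $h^1$ becomes $(r=0)$ for a real variable $r$. The $i$-th control atom, for $i\ge1$, becomes $(r\le i)$ if it is true in $\nu_M$, and $(r\ge i)$ otherwise. Since $G$ asserts $h^1$, the theory-satisfiable models are exactly the extensions of $\mu_M$. With the lemmas $h^1\to\ell$ for $\ell\in\nu_M$, the encoding $\mathsf{NPG}$ has a polynomial run listing $\mu_M$.

In $\varphi_n[j]$, the atoms of block $j$ are replaced by their arithmetic readings. The clauses of $\chi^j$ are now theory lemmas. By Lemma 2, the formula is theory-unsatisfiable and $\mathsf{Ts}$ has a polynomial run with an empty list.

If $\psi$ needs at least $2^n$ assignments on some $\varphi_n[M]$, we are done. Otherwise, as in Theorem 1, some block $j$ is freed at a fraction at least $1/n$ of the matchings.

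A run on $\varphi_n[j]$ lists nothing, so it refutes $\psi\wedge\Delta$ for a set $\Delta$ of theory lemmas. Let $Z$ be the new atoms in $\Delta$. Extend each $\beta_Y$ to $Z$ by evaluating these atoms at the real point that defines $\beta_Y$. Every $\beta_Y$ then satisfies $\Delta$, and Lemma 4 applies. ∎

**Remark 1.** Consider a solver that searches on $\mathsf{Ts}(\varphi)$ but shrinks assignments by evaluating $\varphi$ itself, as in the ternary-simulation approach of [5]. It may list $\mu_M$, and it may use Lemma 2. So it has polynomial runs on all instances of Theorems 1 and 2. In these settings, no Boolean conversion gives the enumerators of §2.2 the power of such a solver.

### 3.4 Projected AllSAT

So far the conversion lacked some information: the added clauses or the meaning of the atoms. We now give it the whole problem and restrict only its running time.

**Theorem 3.** *Suppose a polynomial-time algorithm maps every projected Boolean problem $(\varphi,R)$ to an encoding $\psi$ such that, for non-disjoint enumeration and some constant $\lambda$,*
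$$
\mathrm{cost}(\psi)\le2^{O((\log m)^\lambda)},\qquad m=|\varphi|+\min\{\mathrm{cost}(\mathsf{Ts}(\varphi)),\mathrm{cost}(\mathsf{NPG}(\varphi))\}.
$$
*Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and so the polynomial hierarchy collapses [24].*

*Proof.* We hide the choice between the two kinds of instances in satisfiability questions. We may take $\lambda$ to be a positive integer. Fix a large $k$ and put $n=k^{4\lambda}$. Let $\Theta$ be the set of the $2^{k^{O(1)}}$ formulas of size at most $k$ over $k$ fixed atoms.

Consider a tuple $\vec\theta$ of members of $\Theta$, renamed onto disjoint fresh atoms. It has entries $\theta^0_{uv},\theta^1_{uv}$ for $u,v\in[n]$ and $\theta_j$ for $j\in[n]$. With further fresh atoms $d$ and $d_C$, define
$$
\Phi=\Bigl(d\wedge\hat\varphi_n\wedge\bigwedge_{u,v}\bigl((w_{uv}\wedge\theta^1_{uv})\vee(\neg w_{uv}\wedge\theta^0_{uv})\bigr)\Bigr)\ \vee\ \bigvee_j\bigvee_{C\in\chi^j}\bigl(d_C\wedge\theta_j\wedge\neg C\bigr).
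$$
Here $\hat\varphi_n$ is $\varphi_n$ with each $a\in X$ replaced by $d\wedge a$. Each $d_C\wedge\theta_j\wedge\neg C$ is one left-bracketed conjunction ending with the negated literals of $C$. The relevant atoms are $R=X$.

In both standard encodings, the negation of the label of an unsatisfiable entry can be derived in $2^kk^{O(1)}$ steps by trying all its assignments. We consider two types of tuples.

*Type $M$.* Each $\theta^b_{uv}$ is satisfiable iff $b$ is the value of $w_{uv}$ in $\nu_M$, and every $\theta_j$ is unsatisfiable.

The projected models are then the extensions of $\kappa_M$. Together with $\nu_M$, $d$ and witnesses for the satisfiable entries, $\kappa_M$ satisfies $\Phi$. So it is admissible for $\mathsf{NPG}(\Phi)$. Once the unsatisfiable entries are refuted, unit propagation yields the first disjunct, the values of all $w_{uv}$, and then $\kappa_M$. Hence $\mathsf{NPG}(\Phi)$ has cost at most $2^kn^{O(1)}$.

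*Type $j$.* All $\theta^b_{uv}$ and $\theta_j$ are satisfiable, and every $\theta_{j'}$ with $j'\ne j$ is unsatisfiable.

By Lemma 2 the first disjunct implies $\neg\chi^j$, so the projection of $\Phi$ is $\neg\chi^j$. For each $C\in\chi^j$, the assignment $\neg C$ is admissible for $\mathsf{Ts}(\Phi)$. To see this, make $d_C$ true, make $d$ and all other $d_{C'}$ false, satisfy $\theta_j$, and assign the other non-relevant atoms arbitrarily. This determines every gate, so Lemma 1 applies.

The blocking clauses of these assignments are exactly $\chi^j$. With them and the refutations of the $\theta_{j'}$, we refute every disjunct except the first. We obtain $d$ and $\hat\varphi_n$, and the label of each $d\wedge a$ becomes equivalent to $a$. The refutation of Lemma 2 then finishes the run. Hence $\mathsf{Ts}(\Phi)$ has cost at most $2^kn^{O(1)}$.

For both types $m\le2^{2k}$. The encoding $\psi_{\vec\theta}$ produced by the algorithm therefore has cost $2^{O(n^{1/4})}<L(n)\le2^n$. This has two consequences.

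- **(A)** If $\vec\theta$ has type $M$, then $\psi_{\vec\theta}$ frees some block at $M$, by Lemma 3.
- **(B)** If $\vec\theta$ has type $j$, then $\psi_{\vec\theta}$ frees block $j$ at less than a $1/(2n)$ fraction of the matchings. Indeed, every listed assignment implies $\neg\chi^j$, so it is incompatible with every $\beta_Y$. Thus every $\beta_Y$ satisfies all blocking clauses, and a larger fraction would contradict Lemma 4.

The statement "$\psi_{\vec\theta}$ frees block $j$ at $M$" is an NP predicate of $(\vec\theta,j,M)$. We turn it into a certificate of unsatisfiability.

Let $\mathcal D_0$ and $\mathcal D_1$ be any distributions on the unsatisfiable and the satisfiable members of $\Theta$, respectively. Choose $M$ and $j$ uniformly and independently. Draw a tuple of type $M$, taking its entries independently from $\mathcal D_0$ or $\mathcal D_1$ as required. Given $M$, the tuple is independent of $j$. By (A), the predicate holds with probability at least $1/n$.

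Now redraw from $\mathcal D_1$, one at a time, the $n^2$ unsatisfiable entries $\theta^b_{uv}$ and the entry $\theta_j$. The final tuple has type $j$, and given $j$ it is independent of $M$. By (B), the predicate now holds with probability less than $1/(2n)$.

Some step therefore lowers the probability by at least $\delta=1/(2n(n^2+1))$. By averaging, we can fix $M$, $j$ and all entries except the one redrawn at that step, and keep this drop. We obtain a test $\tau:\Theta\to\{0,1\}$, computed by a nondeterministic circuit of size $k^{O(1)}$, with
$$\Pr_{\mathcal D_0}[\tau=1]-\Pr_{\mathcal D_1}[\tau=1]\ge\delta .$$

Consider the finite zero-sum game in which one player picks such a test, the other picks an unsatisfiable $\theta$ and a satisfiable $\theta'$, and the payoff is $\tau(\theta)-\tau(\theta')$. The expected payoff depends only on the marginals of $\theta$ and $\theta'$, so the game has value at least $\delta$. By the minimax theorem, there is one distribution on tests under which every unsatisfiable formula passes with probability at least $\delta$ higher than every satisfiable one.

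By Hoeffding's inequality and a union bound over $\Theta$, some sample of $k^{O(1)}$ tests approximates all these probabilities within $\delta/3$. A formula in $\Theta$ is then unsatisfiable iff it passes at least a certain number of the sampled tests. With the sample and the threshold as advice, this is an NP condition. ∎

## 4 Combining the two conversions for plain AllSAT

Now let all atoms of $\varphi$ be Boolean and relevant. We may assume that $\varphi$ has a gate, and we order its gates topologically. The *pattern* of a model is the vector of values it gives to the gates.

If there are many patterns, $\mathsf{Ts}$ must list many assignments, so we need not imitate it. If there are few, the Tseitin definitions turn out to cost little.

**Lemma 5.** *Suppose $\varphi$ has at most $N$ patterns and all total extensions of $\mu$ are models of $\varphi$. Then a decision tree with at most $N^3$ leaves splits $\mu$ into assignments that determine every gate.*

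*Proof.* Among the gates whose two arguments are literals unassigned by $\mu$, take a maximal family with pairwise disjoint atoms. Let it have $r$ members. All $2^r$ combinations of their values occur among the extensions of $\mu$, so $2^r\le N$. Query their $2r$ atoms, which creates at most $N^2$ branches.

On each branch, repeatedly take the first undetermined gate. Its undetermined arguments are unassigned literals, and by maximality there is exactly one. Its residual is therefore a literal, and we query that literal's atom. The two outcomes give the gate different values. So the leaves below each of the initial branches have distinct patterns, and there are at most $N$ of them. ∎

The conversion need not count patterns. Instead, it lets a model of the encoding switch off the Tseitin clauses by exhibiting $N+1$ different patterns.

Let $E=\mathsf{NPG}(\varphi)\wedge\mathsf{Ts}(\varphi)$, with disjoint sets of labels. Let $E^1,\dots,E^{N+1}$ be copies of $E$ on entirely fresh atoms, and let $\mathbf B^t$ be the vector of Tseitin labels in $E^t$. Define
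$$
\Gamma=\bigwedge_{t=1}^{N+1}E^t\ \wedge\ \bigwedge_{t=1}^{N}\mathsf{Ts}(\mathbf B^t<_{\rm lex}\mathbf B^{t+1}),
$$
$$
\psi_N=\mathsf{NPG}(\varphi)\wedge(\sigma\vee\mathsf{Ts}(\varphi))\wedge(\neg\sigma\vee\Gamma).
$$
Here $\sigma$ is a fresh atom, and the disjunctions are distributed over the clauses. The CNF $\Gamma$ is satisfiable iff $\varphi$ has more than $N$ patterns. We require the patterns to increase, rather than just to differ, so that refuting $\Gamma$ needs no pigeonhole argument.

**Theorem 4.** *The CNF $\psi_N$ is an encoding of $\varphi$, computable in time polynomial in $|\varphi|$ and $N$. If $\mathsf{Ts}(\varphi)$ or $\mathsf{NPG}(\varphi)$ has a run of cost at most $N$, then $\psi_N$ has a run of cost polynomial in $|\varphi|$ and $N$. The new run is disjoint if the given one is.*

*Proof.* The first conjunct implies $\varphi$, and every model of $\varphi$ extends to a model of $\psi_N$ with $\sigma$ false. So $\psi_N$ is an encoding. The time bound is immediate.

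Suppose first that $\varphi$ has more than $N$ patterns. By Lemma 1, an assignment admissible for $\mathsf{Ts}(\varphi)$ covers models of only one pattern. The given run must therefore be on $\mathsf{NPG}(\varphi)$. Its assignments remain admissible for $\psi_N$, with $\sigma$ true and $\Gamma$ satisfied, and its refutation is still available.

Suppose now that the patterns are $\rho_1<_{\rm lex}\dots<_{\rm lex}\rho_k$ with $k\le N$.

*Step 1: $E$ has a run of polynomial cost.* A run on $\mathsf{Ts}(\varphi)$ is a run on $E$, by Lemma 1 and Fact 1. Given a run on $\mathsf{NPG}(\varphi)$, split each listed $\mu$ by Lemma 5. The resulting assignments determine every gate and satisfy $\varphi$, so they are admissible for $E$. Resolving their blocking clauses along the tree gives $\neg\mu$, after which the given refutation applies. Splitting preserves disjointness.

*Step 2: $\Gamma$ has a refutation of polynomial size.* If $k=0$, Step 1 already refutes $E^1$, so let $k\ge1$. For a binary string $\omega$, let $D^t_\omega$ be the clause saying that $\mathbf B^t$ does not begin with $\omega$.

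Suppose $\omega$ is not a prefix of any pattern. In copy $t$, each assignment $\mu$ listed in Step 1 propagates a pattern, so $D^t_\omega\vee\neg\mu$ follows by (R1). Applying (R2) to the refutation of Step 1 derives $D^t_\omega$ from $E^t$.

We do this for the polynomially many minimal strings $\omega$ that are not prefixes of patterns. After that, the clauses $D^t_{\rho_1},\dots,D^t_{\rho_k}$ suffice to reach the empty clause, by resolving upwards along the prefix tree. Call this derivation $\Pi^t$.

We now derive $D^t_{\rho_i}$ for all $i\le\min(t-1,k)$, by induction on $t$. There is nothing to do for $t=1$. To pass to $t+1$, fix $i\le\min(t,k)$. For every $l\le k$ we can derive
$$D^t_{\rho_l}\vee D^{t+1}_{\rho_i}.$$
For $l<t$, this is a weakening of a clause already derived. For $l\ge t$, we have $\rho_l\ge_{\rm lex}\rho_i$, so unit propagation in the comparator gives a conflict. Applying (R2) to $\Pi^t$ yields $D^{t+1}_{\rho_i}$.

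At $t=N+1$ we have all $k$ clauses, and $\Pi^{N+1}$ completes the refutation.

*Step 3: the run on $\psi_N$.* By (R2), Step 2 derives $\neg\sigma$ from $\psi_N$. This gives all clauses of $E$. The assignments of Step 1 are admissible for $\psi_N$ with $\sigma$ false, so that run can now be replayed. ∎

**Remark 2.** Added clauses and theory lemmas constrain the original atoms but not their copies in $\Gamma$. This is where the construction fails in the settings of Theorems 1 and 2, and those theorems show that no other Boolean conversion repairs it.

## 5 Related work

**Enumeration with partial assignments.** Our notion of admissibility comes from [16]. Sebastiani [21] compares it with entailment. Fried et al. [5, 6] obtain short assignments with solvers that consult the circuit or check entailment. Remark 1 gives a provable advantage of consulting the circuit.

**Encodings and proof length.** The power of definitions in resolution goes back to Tseitin [23] and to Cook's proof of the pigeonhole principle [3]. Lemma 2 is in that tradition. Hertel, Hertel and Urquhart [10] show that different encodings of one problem can have very different proof complexity. Järvisalo, Biere and Heule [11] relate $\mathsf{PG}$ to blocked-clause elimination on $\mathsf{Ts}$. These works compare particular encodings, whereas Theorem 1 quantifies over all of them.

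**Bounds for all encodings.** Bessiere et al. [1] and Gwynne and Kullmann [7] use monotone circuits to bound the size of encodings with strong unit propagation. Krapivin, Przybocki and Subercaseaux [14] study the least number of clauses in an encoding. Singh et al. [22] prove encoding-independent bounds for partially ordered resolution. Our bounds concern unrestricted resolution, and they assume neither small size nor any propagation property. A link between three-valued evaluation and monotone complexity also underlies the lower bounds for hazard-free circuits in [12].

**SMT proofs.** We use the proof systems of Robere, Kolokolova and Ganesh [20]. Hadarean, Horn and King [8] prove exponential DPLL(T) lower bounds for specific encodings by counting theory conflicts.

**Conditional lower bounds.** The last part of the proof of Theorem 3 borrows the use of minimax and sampling from Drucker's work on instance compression [4]. The underlying obstacle, that a nondeterministic procedure cannot prune many solutions down to few, resembles the one found by Hemaspaandra et al. [9].

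## 6 Conclusions and future work

For resolution-based enumerators that check assignments against the CNF, short assignments and short proofs are competing goals. No encoding matches both $\mathsf{Ts}$ and $\mathsf{NPG}$ under added clauses, and no Boolean conversion does so in AllSMT over LRA. Unless the polynomial hierarchy collapses, no polynomial-time conversion does so in non-disjoint projected AllSAT. In plain AllSAT the two can be combined for any given budget.

Two cases remain open. We do not know whether the budget can be removed from Theorem 4. We also do not know whether Theorem 3 holds for disjoint enumeration, since its Tseitin runs list overlapping assignments. Our formulas are built for the worst case, and it would be useful to learn how often the loss in proof length appears on practical instances.

## A Proofs

### A.1 Proof of Lemma 1

Consider an assignment that gives a value to $B$. Inspection of the four connectives shows that it satisfies all clauses of $B\leftrightarrow(\ell_1\circ\ell_2)$ iff the residual of $\ell_1\circ\ell_2$ is that value. Also, whenever this residual is a constant, one of the clauses propagates it to $B$. Induction along a topological order, together with the unit clause for the root, gives the lemma. ∎

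### A.2 Proof of Lemma 2

Both encodings yield the clauses of $G$ by (R1). Both contain the full definitions of the gates of $H$, because $H$ occurs under $\leftrightarrow$. We omit the superscript $j$ and identify each $T_{uvt}$ with its label.

We derive four families of polynomially many clauses. Each clause follows from earlier ones by (R1), with polynomially many cases. Throughout, all thresholds lie between $0$ and $K$.

**(i)** $T_{u-1,v,t}\to T_{uvt}$.

This is trivial if $u=1$, $v=0$ or $t=0$. Otherwise, use induction on $v$ and split on a true disjunct of (4) for $T_{u-1,v,t}$. The induction hypothesis and $c_{u-1,v}\to c_{uv}$ make the corresponding disjunct of $T_{uvt}$ true.

**(ii)** $w_{ur}\wedge x_{rs}\wedge T_{u-1,v,t}\to T_{u,v,t+s}$, for $r\le v$.

For $s=0$ this follows from (i). For $s\ge1$, use induction on $v$.

Let $v=r$. Then $w_{ur}$ gives $c_{ur}$ and $\neg c_{u-1,r}$. Hence $T_{u-1,r,t}$ gives $T_{u-1,r-1,t}$, and (i) gives $T_{u,r-1,t}$. So the disjunct of $T_{u,r,t+s}$ with index $s$ holds.

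Let $v>r$. If $T_{u-1,v-1,t}$ holds, which includes the case $t=0$, the induction hypothesis gives the first disjunct of $T_{u,v,t+s}$. Otherwise, $c_{u-1,v}\wedge x_{vs'}\wedge T_{u-1,v-1,t-s'}$ holds for some $s'$. We obtain $c_{uv}$ and, by the induction hypothesis, $T_{u,v-1,t+s-s'}$. So the disjunct with index $s'$ holds.

**(iii)** $P_{u,t+u}\to T_{unt}$.

This is trivial if $u=0$ or $t=0$. Otherwise, use induction on $u$. Split on an $r$ for which $w_{ur}$ is true. Then split on the largest $s\le t$ for which $x_{rs}$ is true, which exists because $x_{r0}\in F$.

If $s=t$, apply (ii) with $T_{u-1,n,0}=\top$. If $s<t$, then $y_{ur}$, $\neg x_{r,s+1}$ and (1) give $P_{u-1,(t-s)+(u-1)}$. The induction hypothesis gives $T_{u-1,n,t-s}$, and (ii) gives $T_{unt}$.

**(iv)** $T_{nvt}\to Q_{vt}$.

This is trivial for $v=0$. Otherwise, use induction on $v$. If $T_{n,v-1,t}$ holds, which includes the case $t=0$, use the induction hypothesis, $x_{v0}$, and (2) with $s=0$. If the disjunct of (4) with index $s$ holds, use the induction hypothesis and (2) with that $s$.

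Finally, $P_{nK}\in F$ gives $T_{n,n,K-n}$ by (iii), and then $Q_{n,K-n}$ by (iv). This contradicts $h\in F$ and (3). ∎
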